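\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hub}{\mathcal{H}}
\newcommand{\Non}{\mathcal{N}}
\newcommand{\dist}{\mathrm{dist}}

\title{Identifying Strong, Independently Wired Hubs\\ That Outnumber the Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations are needed to identify the $k$ hubs of a Gaussian graphical model when $k$ is known and fixed and the number of variables $p$ grows. We assume that the hubs are strong, in that their regression coefficients are of order one, and that the hubs and the residuals have well-conditioned covariance matrices. Each hub acts on a constant fraction of the nodes, but not on all of them, through bounded independent weights of unknown distribution. When these weights reach all nodes in the same way, we show that \emph{four} observations identify every hub with probability tending to one, \emph{whatever the number of hubs}, and that three do not. The algorithm runs in time linear in $p$. For hubs of degree $D$, we show that $n$ observations suffice if and only if $D/p^{1/2+1/(n-1)}\to\infty$, a condition free of $k$. We then let the weights propagate through an arbitrary unknown graph among the non-hubs, whose covariance matrix has bounded absolute row sums. For $k\ge4$ and symmetric weights with non-vanishing even cumulants, $4\lceil\log_6k\rceil+7$ observations suffice. Non-Gaussianity of the weights is essential: with Gaussian weights, at least of order $\sqrt k$ observations are necessary.
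\end{abstract}

\section{Introduction}

A Gaussian graphical model represents $p$ variables as the nodes of a graph, with an edge wherever the precision matrix $\Theta$ has a non-zero entry. In gene regulatory networks and elsewhere, a few \emph{hubs} are adjacent to a large share of the nodes, and the list of hubs is often the main output of an analysis. Tan et al.\ (2014) modeled such a precision matrix as a sparse matrix plus a few dense rows and columns, and proposed the hub graphical lasso to estimate it. In their experiments each hub is joined to each node independently, with a random weight. They pointed out that the convergence rate of the graphical lasso deteriorates with the maximal degree (Ravikumar et al., 2011), and they left the theory of hub recovery open.

The first question for such a theory is how many observations are needed to name the hubs. It is natural to expect that the sample size $n$ must grow with $p$, and that it must at the very least exceed the number of hubs $k$. Indeed, when $n\le k$, any $k$ columns of the data matrix span $\R^n$. Every candidate set of hubs then explains all of the other variables perfectly, and neither residuals nor principal subspaces can tell one candidate from another.

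We show that both expectations fail for strong hubs with independent weights. The model is given in Section~\ref{sec:model}. Throughout, $n$ and $k$ are fixed, $k$ is known, and $p\to\infty$.
\begin{enumerate}
\item Suppose that the weights reach all nodes in the same way, which we call a \emph{homogeneous background}. Then hubs of degree $D$ can be recovered if and only if $D/p^{1/2+1/(n-1)}\to\infty$ (Theorems~\ref{thm:four} and~\ref{thm:lower}). The threshold is the same for many hubs as for one. For $D\asymp p$, the minimal sample size is exactly four.
\item The same condition suffices for deterministic weights and arbitrary unknown units of measurement, provided that each node responds to at most one hub (Theorem~\ref{thm:stars}).
\item Suppose that the background is unknown and need not be homogeneous, and that the weights are symmetric with non-vanishing even cumulants. Then $k\ge4$ hubs of degree $D\asymp p$ can be recovered from $4\lceil\log_6k\rceil+7$ observations (Theorem~\ref{thm:log}).
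\end{enumerate}

The reason is that the variables can take over the role of the observations. Each non-hub column of the data matrix is a point in $\R^n$, equal to a random combination of the $k$ hub columns plus spherical noise. The data are Gaussian, but the weights in these combinations are not, since some edges are absent. The shape of the cloud of $p$ points therefore reveals the direction of each hub column, to within about $p^{-1/2}$ when $D\asymp p$. The nearest non-hub column makes an angle of about $p^{-1/(n-1)}$ with that direction, which is much larger as soon as $n\ge4$.

In related work, McGillivray et al.\ (2020) studied a reweighted graphical lasso for graphs with hubs, and Tandon and Ravikumar (2014) studied Ising models with a few hubs. S\'anchez G\'omez et al.\ (2025) detected hubs from the spectrum of the covariance matrix; with the sample covariance, their guarantee requires $n$ at least of order $p$. Closest to our setting is Sood and Hastie (2023, Theorem~2). They considered model (\ref{eq:model}) below with deterministic weights and independent residuals of equal variance. They proved that column subset selection recovers the hubs when each has at least of order $p^{1/2+\delta}$ substantial coefficients and $p/n$ converges to a constant. Econometricians study the same task as the detection of dominant units, with guarantees for a growing number of time periods (Parker and Sul, 2016; Brownlees and Mesters, 2021; Kapetanios et al., 2021). The regime of fixed $n$ was used by Connor and Korajczyk (1986) to estimate a factor space of dimension less than $n$, and by Hero and Rajaratnam (2012) to calibrate false discoveries in hub screening. We know of no earlier guarantee of exact hub recovery with $n$ fixed and $n\le k$.

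Our tools come in part from signal processing. It is classical that a mixture of independent non-Gaussian sources is identifiable even with more sources than sensors (Kagan et al., 1973; Eriksson and Koivunen, 2004). With two sensors, the mixing directions can be found from cumulants by Sylvester's method for binary forms (Comon and Mourrain, 1996), and Step 1 of Algorithm~\ref{alg:one} is that method. Rohe and Zeng (2023) used non-Gaussianity to fix the rotation in factor analysis, and the vanishing of the unconjugated moments of circular noise is standard (Picinbono, 1994). What we add in the homogeneous case is the reduction of hub recovery to this problem and the exact threshold. On a general background the sources are no longer independent and these tools do not apply. There we work modulo the ideal generated by the lower moments, and validate each candidate set on held-out observations.

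Section~\ref{sec:general} sets up the model. Sections~\ref{sec:homog} and~\ref{sec:arb} treat homogeneous and arbitrary backgrounds, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\section{The General Formulation}\label{sec:general}

\subsection{The Model}\label{sec:model}

Let $\Hub\subset\{1,\dots,p\}$ be the unknown set of $k$ hubs, and let $\Non$ be its complement. Any centered Gaussian vector can be written as
\begin{equation}\label{eq:model}
X_\Hub\sim N(0,\Sigma_\Hub),\qquad X_\Non=BX_\Hub+\varepsilon,\qquad \varepsilon\sim N(0,\Psi)\ \text{ independent of }X_\Hub .
\end{equation}
Its precision matrix has the blocks
\[
\Theta_{\Non\Non}=\Psi^{-1},\qquad \Theta_{\Non\Hub}=-\Psi^{-1}B,\qquad \Theta_{\Hub\Hub}=\Sigma_\Hub^{-1}+B^T\Psi^{-1}B .
\]
We fix a constant $K\ge4$, let $D=D(p)$ denote the order of the hub degrees, and assume the following.
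\begin{enumerate}
\item[(A1)] The matrices $\Sigma_\Hub$ and $\Psi$ are deterministic, with eigenvalues in $[1/K,K]$.
\item[(A2)] $B=\Gamma V$. The square matrix $\Gamma$ is deterministic, its absolute row and column sums are at most $K$, and $|\Gamma_{jj}|\ge1/K$. The entries of $V$ are independent, and those in column $h$ have a common law $F_h$ on $[-K,K]$. The probability $\pi_h=P(V_{jh}\neq0)$ satisfies
\[
D/p\le\pi_h\le\min\{KD/p,\ 1-1/K\},\qquad \E V_{jh}^2\ge\pi_h/K .
\]
\end{enumerate}
There are two main examples.
\begin{itemize}
\item \emph{Independent edges:} $\Gamma=-\Psi$. Then $\Theta_{\Non\Hub}=V$, so each hub is joined to each non-hub independently, as in Tan et al.\ (2014). The graph among the non-hubs is that of $Z=\Psi^{-1}$. The conditions on $\Psi$ and $\Gamma$ hold for some $K$ if, for instance, $Z$ has a bounded positive diagonal and is diagonally dominant with a fixed margin.
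\item \emph{Independent regression coefficients:} $\Gamma=I$. Here $\Psi$ is any matrix that satisfies (A1).
\end{itemize}
No sparsity is required of $\Psi^{-1}$. The hubs are \emph{strong} in that $\Sigma_\Hub$ and the weights are both of order one.

The matrix $V$ is drawn once. Given $V$, the rows of the $n\times p$ data matrix $\mathbf X$ are independent draws from (\ref{eq:model}), and probabilities refer to both stages. We write $x_j\in\R^n$ for the $j$th \emph{column} of $\mathbf X$, and $u_j=x_j/\|x_j\|$. The parameters $\Hub$, $\Sigma_\Hub$, $\Psi$, $\Gamma$ and $F_h$ are unknown and may change with $p$. Our guarantees hold along every such sequence, and are therefore uniform over the parameters.

\subsection{Averaging Over the Variables}

Given $V$ and the hub columns $\mathbf X_\Hub$, a non-hub column has the law $N(\mu_j,\Psi_{jj}I_n)$, where $\mu_j=\sum_{h\in\Hub}B_{jh}x_h$. The noise variances are unknown and unequal, but harmonic polynomials do not see them.

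\begin{lemma}\label{lem:avg}
Assume (A1) and (A2). For every harmonic polynomial $f:\R^n\to\C$,
\[
\frac1p\sum_{j=1}^pf(x_j)=\frac1{p-k}\sum_{j\in\Non}\E[f(\mu_j)\mid\mathbf X_\Hub]+O_P(p^{-1/2}).
\]
\end{lemma}

We obtain harmonic polynomials by pairing the observations into complex numbers. If $o_1,o_2,\dots$ are orthonormal, then any polynomial in $(o_1+\mathrm io_2)^Tx,\ (o_3+\mathrm io_4)^Tx,\dots$ is harmonic in $x$.

To describe the resulting averages, let $\kappa_{ah}$ be the $a$th cumulant of $F_h$. For $y\in\C^k$ define
\[
G_a(y)=\frac1{p-k}\sum_{j\in\Non}\E\Big(\sum_hB_{jh}y_h\Big)^a,\qquad Q_a(y)=\sum_h\kappa_{ah}y_h^a,\qquad s_{ja}=\sum_i\Gamma_{ji}^a .
\]
By independence, the $a$th cumulant of $\sum_hB_{jh}y_h$ is $s_{ja}Q_a(y)$. The moment--cumulant formula gives
\begin{equation}\label{eq:mc}
G_a(y)=\sum_{\mathcal P}w_{\mathcal P}\prod_{A\in\mathcal P}Q_{|A|}(y),\qquad w_{\mathcal P}=\frac1{p-k}\sum_{j\in\Non}\prod_{A\in\mathcal P}s_{j|A|},
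\end{equation}
where $\mathcal P$ ranges over the partitions of $\{1,\dots,a\}$. Note that $|s_{ja}|\le K^a$, and that $s_{ja}\ge K^{-a}$ for even $a$. The forms $Q_a$ have one term for each hub, and the next lemma shows that these terms cannot all be small.

\begin{lemma}\label{lem:cum}
Assume (A2).
\begin{enumerate}
\item[(a)] For even $a$, we have $K^{-a/2}\pi_h-C\pi_h^2\le\kappa_{ah}$ and $|\kappa_{ah}|\le C\pi_h$, where $C$ depends only on $a$ and $K$.
\item[(b)] There are $M_0$ and $c>0$, depending only on $k$ and $K$, such that for each $h$ some even $a\in[2k,M_0]$ has $|\kappa_{ah}|\ge c\pi_h$.
\end{enumerate}
\end{lemma}

\section{Hubs on a Homogeneous Background}\label{sec:homog}

We call the background \emph{homogeneous} if the rows of $\Gamma$ are rearrangements of one another. This always holds for independent regression coefficients, whatever $\Psi$ may be. It holds for independent edges if $Z$ is invariant under a transitive group of permutations, as for an empty graph, a cycle or a torus with constant weights.

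\subsection{Formulation and Algorithm}

On a homogeneous background, $s_{ja}$ does not depend on $j$. The cumulants of the cloud of columns are then sums of $k$ powers, one for each hub. Algorithm~\ref{alg:one} maps the cloud into $\C^2$, uses these cumulants to estimate the binary form of degree $k$ that vanishes at the hubs, and evaluates that form at every column. One map would determine a hub only up to a complex multiple, so we use several. The algorithm takes $O(p)$ operations.

\begin{algorithm}[htp]
\caption{Hub Recovery on a Homogeneous Background.}\label{alg:one}
\textbf{Input:} $\mathbf X$ with $n\ge4$ rows, the number of hubs $k$, and an integer $M\ge2k$.
\begin{enumerate}
\item \textbf{Repeat} independently for $r=1,\dots,nk$:
\begin{enumerate}
\item Draw a uniformly random orthonormal system $o_1,\dots,o_4$ in $\R^n$. Let $W_r$ be the matrix with rows $(o_1+\mathrm io_2)^T$ and $(o_3+\mathrm io_4)^T$, and let $z_j=W_rx_j\in\C^2$.
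\item Compute $\hat\kappa(a,b)$ for $a+b\le M$ from the formal expansion
\[
\log\Big(\frac1p\sum_{j=1}^pe^{t_1z_{j1}+t_2z_{j2}}\Big)=\sum_{a,b\ge0}\hat\kappa(a,b)\frac{t_1^at_2^b}{a!\,b!}.
\]
\item Form the matrix $\hat A$ with entries $\hat\kappa(a+e,\,b+k-e)$. Its rows are indexed by the pairs $(a,b)$ with $k\le a+b\le M-k$, and its columns by $e=0,\dots,k$.
\item Let the unit vector $\hat\alpha\in\C^{k+1}$ minimize $\|\hat A\alpha\|$, and set $\hat P_r(z)=\sum_e\hat\alpha_ez_1^ez_2^{k-e}$.
\end{enumerate}
\item \textbf{Return} the set $\hat\Hub$ of the $k$ indices $j$ with the smallest scores $\sum_r|\hat P_r(W_ru_j)|$.
\end{enumerate}
\end{algorithm}

\subsection{Conditions for Exact Recovery}

We give a sufficient condition, and then show that it is necessary.

\begin{theorem}\label{thm:four}
Assume (A1), (A2) and a homogeneous background. Let $n\ge4$, let $k$ be arbitrary, and let $M\ge M_0$ be fixed. If
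\begin{equation}\label{eq:star}
D\big/p^{\frac12+\frac1{n-1}}\to\infty,
\end{equation}
then Algorithm~\ref{alg:one} satisfies $P(\hat\Hub=\Hub)\to1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $\Gamma=\Psi=I$, and let $\hat\Hub$ be any estimator.
\begin{enumerate}
\item[(a)] Consider the largest value of $P(\hat\Hub\ne\Hub)$ over the parameters that satisfy (A1) and (A2). It is bounded away from zero along any subsequence on which the ratio in (\ref{eq:star}) is bounded. It tends to one if that ratio tends to zero.
\item[(b)] Suppose instead that $\Sigma_\Hub=I$, that the entries of $V$ are independent $N(0,1)$ variables, and that $\Hub$ is uniformly random. If $n(n+1)<4k$, then $P(\hat\Hub=\Hub)\to0$.
\end{enumerate}
\end{theorem}

Since $D\le p$, condition (\ref{eq:star}) fails for $n\le3$. The two theorems therefore determine the minimal sample size.

\begin{corollary}
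Assume (A1), (A2) and a homogeneous background, with $D\asymp p^\gamma$. For $1/2<\gamma\le1$ and every $k$, the smallest $n$ that permits uniformly consistent recovery of $\Hub$ is
\[
2+\Big\lfloor\frac2{2\gamma-1}\Big\rfloor .
\]
This equals four for $\gamma>5/6$. For $\gamma\le1/2$, no fixed $n$ suffices.
\end{corollary}

Theorem~\ref{thm:lower}(b) shows that independence of the weights does not by itself remove the dependence on $k$. Their distribution must also be non-Gaussian, which is automatic once a hub misses some of the nodes.

\subsection{Hubs That Do Not Overlap}

Randomness of the weights can be replaced by a condition on their pattern.
\begin{enumerate}
\item[(A3)] The matrix $B$ is deterministic with $|B_{jh}|\le K$. Each row has at most one non-zero entry, and each column has at least $D$ entries of magnitude at least $1/K$.
\end{enumerate}
The condition on the rows holds whenever each connected component of the graph on $\Non$ is adjacent to at most one hub.

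\begin{theorem}\label{thm:stars}
Assume (A1), (A3), $n\ge4$ and (\ref{eq:star}). Run Algorithm~\ref{alg:one} with $M=2k$, replacing $\hat\kappa(a,b)$ by $p^{-1}\sum_j(W_ru_j)_1^a(W_ru_j)_2^b$. Then $P(\hat\Hub=\Hub)\to1$.
\end{theorem}

This estimator uses only the normalized columns $u_j$. The conclusion therefore persists after each variable is multiplied by an arbitrary positive number.

\section{Hubs on an Arbitrary Background}\label{sec:arb}

We now allow any $\Gamma$ that satisfies (A2). This covers independent edges on top of an irregular unknown graph.

\subsection{Formulation and Algorithm}

The cloud of columns is now a mixture of up to $p-k$ different laws. The coefficients $w_{\mathcal P}$ in (\ref{eq:mc}) are unknown, and taking cumulants no longer removes the products. We use two observations instead.

First, for symmetric weights and even $m$, every product in $G_m$ has at least two factors among $Q_2,Q_4,\dots,Q_{m-2}$. These products and their first derivatives lie in the ideal generated by $G_2,G_4,\dots,G_{m-2}$, which we can estimate. Modulo this ideal, only the sum of $k$ powers remains.

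Second, we do not need to decompose that sum. Its derivatives provide $k$ linear measurements, each an average over all variables, of the hub values in any further observation. The true hub set predicts these measurements to high accuracy, whereas a set that omits a hub does so only by chance.

Algorithm~\ref{alg:two} combines the two observations. In it, $\|f\|$ is the Euclidean norm of the coefficients of a form $f$. Each minimization in Steps 2 and 3 is a least squares problem of fixed size, so the algorithm takes $O(p^k)$ operations.

\begin{algorithm}[htp]
\caption{Hub Recovery on an Arbitrary Background.}\label{alg:two}
\textbf{Input:} $k\ge4$ and $\mathbf X$ with $n>4q$ rows, where $q=1+\lceil\log_6k\rceil$. Set $m=2q+2$.
\begin{enumerate}
\item \textbf{Pair} the first $4q$ rows: $z_{je}=\mathbf X_{2e-1,j}+\mathrm i\mathbf X_{2e,j}$ for $e=1,\dots,2q$. Define the following forms in $t\in\C^{2q}$:
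\[
L_j(t)=\sum_ez_{je}t_e,\qquad v_j=L_j^{m-1},\qquad \hat G_a=\frac1p\sum_{j=1}^pL_j^a\quad(a=2,4,\dots,2q).
\]
\item \textbf{Define} a norm on forms of degree $m-1$ by
\[
\|f\|_*^2=\min_{g_2,g_4,\dots,g_{2q}}\Big\{\Big\|f-\sum_a\hat G_ag_a\Big\|^2+\frac1p\sum_a\|g_a\|^2\Big\},
\]
where $g_a$ is a form of degree $m-1-a$. For a set $S$ of size $k$, $\beta\in\C^S$ and $\xi\in\C^p$, let
\[
R(S,\beta,\xi)=\frac1p\sum_{j=1}^p\xi_jv_j-\sum_{j\in S}\beta_j\xi_jv_j .
\]
\item \textbf{Fit:} for each $S$, let $\hat\beta(S)$ minimize $\|R(S,\beta,\xi^0)\|_*$, where $\xi^0_j=z_{j1}$.
\item \textbf{Validate:} return a set $\hat\Hub$ that minimizes $\sum_\xi\|R(S,\hat\beta(S),\xi)\|_*^2$, where $\xi$ ranges over the last $n-4q$ rows of $\mathbf X$.
\end{enumerate}
\end{algorithm}

\subsection{Conditions for Exact Recovery}

\begin{theorem}\label{thm:log}
Assume (A1) and (A2). Let $k\ge4$ and $q=1+\lceil\log_6k\rceil$. Suppose that each $F_h$ is symmetric about zero, and that
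\begin{equation}\label{eq:cum}
\liminf_{p\to\infty}\ \min_{h}\ \min_{a=2,4,\dots,2q+2}\ |\kappa_{ah}|/\pi_h>0 .
\end{equation}
If $n=4q+n_1$ with $n_1\ge1$ and $D/p^{1/2+1/n_1}\to\infty$, then Algorithm~\ref{alg:two} satisfies $P(\hat\Hub=\Hub)\to1$. In particular, $n=4\lceil\log_6k\rceil+7$ observations suffice when $D\asymp p$.
\end{theorem}

Thus 15 observations suffice for 30 dense hubs, and 23 for 1000, in the limit of large $p$. Condition (\ref{eq:cum}) is mild. By Lemma~\ref{lem:cum}(a) it holds whenever $D=o(p)$. If the law of the non-zero weights is fixed, then $\kappa_{ah}$ is a polynomial in $\pi_h$ with a positive linear coefficient, so (\ref{eq:cum}) excludes only finitely many constant values of $\pi_h$.

\section{Discussion}\label{sec:disc}

We have shown that neither the degree of the hubs nor their number need be an obstacle to finding them. For strong, independently wired hubs on a homogeneous background, a larger degree lowers the required sample size, down to four, and the number of hubs does not affect it. Under the additional assumptions of Theorem~\ref{thm:log}, an unknown irregular background costs at most a number of observations logarithmic in $k$.

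These results have limits. They are asymptotic in $p$ for fixed $k$. The estimators use high-order moments, and we expect the required $p$ to grow rapidly with $k$; we make no claim about performance at moderate $p$. They concern the identity of the hubs, not the individual edges, and they are not guarantees for the hub graphical lasso. They also need strong hubs, for which $\Theta_{hh}$ grows with the degree. The simulations of Tan et al.\ (2014) use a common diagonal entry for hubs and non-hubs, which gives weaker hubs and is not covered. Finally, (A2) can be destroyed by standardizing the variables, since their variances depend on $V$. Among our guarantees, only Theorem~\ref{thm:stars} is invariant to arbitrary rescaling.

Two questions remain. We do not know whether the sample size must grow with $k$ on an arbitrary background; our only lower bound there is four. We also do not know whether the search in Algorithm~\ref{alg:two} can be replaced by a procedure that is linear in $p$.

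\section*{Appendix A: Proofs of Lemmas~\ref{lem:avg} and~\ref{lem:cum}}

We begin with a convention. By (A1), the density of $\mathbf X_\Hub$ is at most a constant times a fixed Gaussian density. We may therefore restrict to $\|\mathbf X_\Hub\|\le C$ at an arbitrarily small cost in probability. On this event $\|\mu_j\|$ is bounded, because $|B_{jh}|\le K^2$. Likewise, any function of $\mathbf X_\Hub$ and the $W_r$ that is positive almost everywhere and does not depend on $p$ is bounded away from zero in probability. We write $c$ and $C$ for positive quantities that are bounded away from zero and infinity in this sense.

\subsection*{Proof of Lemma~\ref{lem:avg}}
Condition on $\mathbf X_\Hub$. Given $V$, the mean value property gives $\E f(x_j)=f(\mu_j)$ for $j\in\Non$. The Gaussian Poincar\'e inequality (Boucheron et al., 2013, Chapter~3) gives
\[
\mathrm{Var}\Big(\sum_{j\in\Non}f(x_j)\ \Big|\ V\Big)\le\|\Psi\|\sum_{j\in\Non}\E\big[\|\nabla f(x_j)\|^2\mid V\big]\le Cp .
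\]
Changing one entry $V_{ih}$ changes $\sum_jf(\mu_j)$ by at most $C\sum_j|\Gamma_{ji}|\le CK$. By the Efron--Stein inequality, this sum also has variance at most $Cp$. The hub columns, and the replacement of $p$ by $p-k$, contribute $O(1/p)$ to the average. \qed

\subsection*{Proof of Lemma~\ref{lem:cum}}
Let $Y\sim F_h$ and $\pi=\pi_h$. Every moment of $Y$ is $O(\pi)$, so $\kappa_{ah}=\E Y^a+O(\pi^2)$. For even $a$, Jensen's inequality conditional on $Y\ne0$ gives $\E Y^a\ge\pi K^{-a/2}$. This proves (a). It also proves (b), with $a=2k$, when $\pi$ is below some $\pi_0=\pi_0(k,K)>0$.

Suppose that $\pi\ge\pi_0$. Since $(\E Y)^2\le\pi\E Y^2$, we have $\mathrm{Var}(Y)\ge(1-\pi)\E Y^2\ge\pi_0/K^2$. The laws on $[-K,K]$ with at least this variance form a weakly compact set, on which cumulants are continuous. Each such law has a non-zero even cumulant of order at least $2k$. Otherwise, with $Y'$ an independent copy of $Y$, the real analytic function $\log\E e^{t(Y-Y')}$ would be a polynomial of degree at least two, whereas its absolute value is at most $2K|t|$. A finite subcover now gives $M_0$ and $c$. \qed

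\section*{Appendix B: Proofs of Theorems~\ref{thm:four} and~\ref{thm:stars}}

Let $\eta=\sqrt p/D$. Condition (\ref{eq:star}) says that $p\eta^{n-1}\to0$.

\subsection*{Proof of Theorem~\ref{thm:four}}

\emph{Step 1: the ideal score.} For $u\in\R^n$, let $d_{rh}(u)=\det(W_ru,W_rx_h)$, and write $\mathrm{Re}\,d_{rh}(u)=g_{rh}^Tu$. The vector $g_{rh}$ is orthogonal to $x_h$. It is almost surely non-zero, because $W_r$ maps $\R^n$ onto $\C^2$ and $W_rx_h\ne0$. Given $\mathbf X_\Hub$, its law is invariant under the orthogonal maps that fix $x_h$, so its direction is uniform in $x_h^\perp$. Hence, almost surely:
\begin{itemize}
\item $d_{rh}(x_{h'})\ne0$ for distinct hubs $h$ and $h'$, so no two of the vectors $W_rx_h$ are proportional;
\item for each $h$, any $n-1$ of the vectors $g_{1h},\dots,g_{nk,h}$ span $x_h^\perp$.
\end{itemize}
Let $P_r(z)$ be $\prod_h\det(z,W_rx_h)$, scaled to have a unit coefficient vector, and let $T(u)=\sum_r|P_r(W_ru)|$. We claim that
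\begin{equation}\label{eq:T}
T(u)\ge c\min_{h\in\Hub}\dist(u,\R x_h)\qquad\text{for all unit vectors }u.
\end{equation}
If $T(u)=0$, then for each $r$ some $d_{rh}(u)$ vanishes. One hub $h$ occurs for at least $n$ values of $r$, and so $u=\pm u_h$. Near $\pm u_h$, the factors $d_{rh'}$ with $h'\neq h$ are bounded away from zero, and $T(u)\ge c\sum_r|g_{rh}^Tu|\ge c\,\dist(u,\R x_h)$. Away from these points $T$ is bounded below, by compactness. This proves (\ref{eq:T}).

\emph{Step 2: the cumulants.} Fix $r$. The monomials in the two coordinates of $W_rx$ are harmonic. By homogeneity, the law of $\mu_j$ given $\mathbf X_\Hub$ is the same for all $j\in\Non$, and $s_{ja}=s_a$. Lemma~\ref{lem:avg}, applied to a basis of the harmonic polynomials of degree at most $M$, shows that the empirical moments of the $z_j$ equal the moments of $W_r\mu_j$ up to $O_P(p^{-1/2})$. Cumulants are polynomials in moments. Therefore, for $2k\le a+b\le M$,
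\begin{equation}\label{eq:khat}
\hat\kappa(a,b)=\sum_{h\in\Hub}\gamma_{a+b,h}\,z_{h1}^az_{h2}^b+O_P(p^{-1/2}),\qquad \min_h\max_{2k\le l\le M}|\gamma_{lh}|\ge cD/p .
\end{equation}
Here $\gamma_{lh}=s_l\kappa_{lh}$, and the inequality follows from Lemma~\ref{lem:cum}(b).

\emph{Step 3: the estimated score.} Let $A$ be the matrix $\hat A$ with the error terms in (\ref{eq:khat}) removed, and let $P_\alpha(z)=\sum_e\alpha_ez_1^ez_2^{k-e}$. Then
\[
(A\alpha)_{(a,b)}=\sum_h\gamma_{a+b+k,h}\,P_\alpha(z_h)\,z_{h1}^az_{h2}^b .
\]
For each $l\ge k$, the $k$ vectors $(z_{h1}^az_{h2}^b)_{a+b=l}$ are linearly independent, by the Vandermonde determinant. It follows that
\[
\|A\alpha\|\ge c\,(D/p)\max_h|P_\alpha(z_h)|\ge c\,(D/p)\,\dist(\alpha,\C\alpha^*).
\]
Here $\alpha^*$ is the coefficient vector of $P_r$, which spans the kernel of $\alpha\mapsto(P_\alpha(z_h))_h$. Since $A\alpha^*=0$, the definition of $\hat\alpha$ gives $\|A\hat\alpha\|\le2\|\hat A-A\|=O_P(p^{-1/2})$. Thus $\hat\alpha$ is within $O_P(\eta)$ of a unimodular multiple of $\alpha^*$. Consequently, the score of column $j$ equals $T(u_j)+O_P(\eta)$, uniformly in $j$. In particular, every hub has score $O_P(\eta)$.

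\emph{Step 4: the non-hubs.} Given $V$ and $\mathbf X_\Hub$, the density of a non-hub column is at most $C$ times the $N(0,2KI_n)$ density. Hence $u_j$ has a bounded density on the sphere. For each fixed $\lambda$, a union bound gives
\[
P\Big(\min_{j\in\Non}\min_{h\in\Hub}\dist(u_j,\R x_h)\le\lambda\eta\ \Big|\ V,\mathbf X_\Hub\Big)\le Cp(\lambda\eta)^{n-1}\to0 .
\]
By (\ref{eq:T}), $\min_{j\in\Non}T(u_j)/\eta\to\infty$ in probability. With probability tending to one, the $k$ smallest scores are therefore those of the hubs. \qed

\subsection*{Proof of Theorem~\ref{thm:stars}}

Steps 1, 3 and 4 apply without change, so it suffices to establish (\ref{eq:khat}) for $a+b=2k$. Let $f(x)=(W_rx)_1^a(W_rx)_2^b$, and let $x\sim N(\mu,\sigma^2I_n)$. Completing the square and using the mean value property, we find that
\[
\E\big[f(x)e^{-t\|x\|^2}\big]=(1+2t\sigma^2)^{-n/2-2k}\exp\Big(-\frac{t\|\mu\|^2}{1+2t\sigma^2}\Big)f(\mu).
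\]
We integrate this over $t>0$ against $t^{k-1}/(k-1)!$. The result is $\E f(x/\|x\|)=\lambda f(\mu)$, where $\lambda$ is a positive continuous function of $(\|\mu\|,\sigma)$ that does not depend on $f$. Let $\lambda_j\ge c$ be its value for column $j$. Since each row of $B$ has at most one non-zero entry,
\[
\frac1p\sum_{j\in\Non}\E[f(u_j)\mid\mathbf X_\Hub]=\sum_h\gamma_{2k,h}f(x_h),\qquad\gamma_{2k,h}=\frac1p\sum_{j\in\Non}\lambda_jB_{jh}^{2k}\ge cD/p .
\]
The gradient of $x\mapsto f(x/\|x\|)$ has norm at most $C/\|x\|$, and $\E\|x_j\|^{-2}\le C$ because $n\ge4$. The Poincar\'e inequality therefore bounds the conditional variance of $\sum_{j\in\Non}f(u_j)$ by $Cp$. This gives (\ref{eq:khat}). \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:lower}}

In both parts, we compare the model with one in which the non-hubs respond to a slightly perturbed copy of the hubs.

\subsection*{Proof of Part (a)}

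Place $k-1$ hubs at fixed positions, and the remaining hub at a uniformly random position $J$ among the other $p'=p-k+1$. Let $\pi=D/p$, and let $F$ put mass $1-\pi$ at zero and $\pi/2$ at each of $\pm1$. The hubs are independent. The fixed hubs have variance one and weight law $F$. Hub $J$ has variance $w^{-2}$ and weights distributed as $w$ times a draw from $F$, where $w$ is uniform on $[1,2]$. For each value of $(J,w)$, (A1) and (A2) hold. It suffices to bound the probability of identifying $J$ under this prior.

The vector $y=wx_J$ is $N(0,I_n)$ and independent of $w$. Given $J$, $w$ and the hub columns, the non-hub columns are independent copies of
\[
by+\sum_{h\in\Hub\setminus\{J\}}b_hx_h+g,
\]
where $b$ and the $b_h$ have law $F$ and $g\sim N(0,I_n)$, all independent. Denote their density by $f_y$. Let $\epsilon=\min\{1,\sqrt p/D\}$, and let $y'=y+\epsilon U$ with $U$ independent and uniform on the unit ball. Let $P'$ be the joint law obtained by drawing the non-hub columns from $f_{y'}$ instead of $f_y$. Fix $\rho>1$, and let $\mathcal G$ be the event that $1/\rho\le\|y\|\le\rho$ and that the fixed hub columns have norm at most $\rho$. Constants below may depend on $\rho$.

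The density of $by+g$ with respect to $N(0,I_n)$ is $1-\pi+\pi e^{-\|y\|^2/2}\cosh(y^Tx)$, which is at least $1/K$. Adding an independent vector does not increase the $\chi^2$ divergence. Hence, on $\mathcal G$, the $\chi^2$ divergence between $f_y$ and $f_{y'}$, in either order, is at most $C\pi^2\epsilon^2\le C/p$. The likelihood ratios of the $p-k$ columns thus have bounded second moments. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:contig}
P(\mathcal E)^2\le CP'(\mathcal E)\quad\text{and}\quad P'(\mathcal E)^2\le CP(\mathcal E)\qquad\text{for all events }\mathcal E\subset\mathcal G .
\end{equation}

We now work under $P'$, conditionally on fixed hub columns of norm at most $\rho$. Let $\phi(x,y')$ be the joint density of $(x_J,y')$ restricted to $\mathcal G$. It is supported on $1/(2\rho)\le\|x\|\le\rho$ and $y'\in\mathcal B$, where $\mathcal B$ is the ball of radius $\rho+1$. For such $x$, the values of $w$ with $\|y'-wx\|\le\epsilon$ form an interval of length at most $4\rho\epsilon$. Hence $\phi\le C\epsilon^{1-n}$. Also $f_{y'}(x)\ge c$ on the support of $\phi$, so that
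\[
\ell(x,y'):=\phi(x,y')/f_{y'}(x)\le C\epsilon^{1-n}.
\]
Let $\tilde x_1,\dots,\tilde x_{p'}$ be independent draws from $f_{y'}$. Summing over the values of $J$, we see that any estimator $\hat J$ satisfies
\begin{equation}\label{eq:needle}
P'(\hat J=J,\ \mathcal G)\le\frac1{p'}\int_{\mathcal B}\E\max_{j\le p'}\ell(\tilde x_j,y')\,dy' .
\end{equation}

If the ratio in (\ref{eq:star}) tends to zero, then $\epsilon^{1-n}=o(p)$ and (\ref{eq:needle}) tends to zero. By (\ref{eq:contig}), $P(\hat J=J,\mathcal G)\to0$. Letting $\rho\to\infty$ shows that the error probability tends to one.

If the ratio is bounded, then $\ell\le\lambda p'$ for a constant $\lambda$. Let $\nu(y')=\int\phi(x,y')\,dx$, which is the mean of $\ell(\tilde x_j,y')$. For numbers $a_j\in[0,1]$ we have $\max_ja_j\le1-\prod_j(1-a_j)$. Applying this in (\ref{eq:needle}) gives
\[
P'(\hat J\ne J,\ \mathcal G)\ge\int_{\mathcal B}\psi_p(\nu(y'))\,dy',\qquad \psi_p(\nu)=\nu-\lambda+\lambda\Big(1-\frac\nu{\lambda p'}\Big)^{p'} .
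\]
The function $\psi_p$ is convex on $[0,\lambda p']$. By Jensen's inequality, the integral is at least $\mathrm{vol}(\mathcal B)\psi_p(\bar\nu)$, where $\bar\nu=P(1/\rho\le\|y\|\le\rho)/\mathrm{vol}(\mathcal B)$ is positive and does not depend on $p$. Since $\psi_p(\bar\nu)\to\bar\nu-\lambda+\lambda e^{-\bar\nu/\lambda}>0$, the claim follows from (\ref{eq:contig}). \qed

\subsection*{Proof of Part (b)}

Given the hub columns, the other columns are independent $N(0,\Omega)$ vectors, where $\Omega=I+\mathbf X_\Hub\mathbf X_\Hub^T$. Let $\Omega'=\Omega+p^{-1/2}U$, with $U$ uniform on the unit Frobenius ball of symmetric matrices. Let $P'$ draw the non-hub columns from $N(0,\Omega')$, and let $\mathcal G=\{\|\mathbf X_\Hub\|\le\rho\}$. For large $p$, the $\chi^2$ divergences between $N(0,\Omega)$ and $N(0,\Omega')$ are at most $C/p$, so (\ref{eq:contig}) holds again.

On $\mathcal G$, the joint density of $(\mathbf X_\Hub,\Omega')$ has bounded support and is at most $Cp^{n(n+1)/4}$. The same bound holds after dividing by the $N(0,\Omega')$ densities of the $k$ hub columns. As in (\ref{eq:needle}),
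\[
P'(\hat\Hub=\Hub,\ \mathcal G)\le Cp^{n(n+1)/4}\Big/\binom pk\to0 .
\]
We conclude by applying (\ref{eq:contig}) and letting $\rho\to\infty$. \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:log}}

In this appendix the hubs are labeled $1,\dots,k$, and $a$ ranges over $2,4,\dots,2q$. For $k\ge4$ and $q=1+\lceil\log_6k\rceil$,
\begin{equation}\label{eq:count}
2q\le k\le6^{q-1}\le\binom{3q}{q-1}.
\end{equation}
The first inequality is immediate for $q=2$, and follows from $k>6^{q-2}$ for $q\ge3$. The last follows by induction, since the ratio of consecutive binomial coefficients is $(27q^2+27q+6)/(4q^2+6q)\ge6$ for every integer $q\ge1$.

We first show that the forms $v_h$ remain linearly independent on the set where the lower moments vanish.

\begin{lemma}\label{lem:alg}
For $z=(z_1,\dots,z_k)\in(\C^{2q})^k$, let $L_h(t)=z_h^Tt$. Let $\mathcal O$ be the set of pairs $(\theta,z)$, with $\theta=(\theta_{ah})$ real, for which there are $t^1,\dots,t^k\in\C^{2q}$ such that
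\begin{enumerate}
\item[(i)] the $q$ forms $\sum_h\theta_{ah}L_h^a$ vanish at every $t^i$;
\item[(ii)] their Jacobian matrix has rank $q$ at every $t^i$;
\item[(iii)] the $k\times k$ matrix $E=\big(L_h(t^i)^{2q+1}\big)_{i,h}$ is invertible.
\end{enumerate}
Then $\mathcal O$ is open, and the points $t^i$ can be chosen locally as continuous functions of $(\theta,z)$. If $\theta$ has no zero entry, then $(\theta,z)\in\mathcal O$ for almost every $z$.
\end{lemma}

\begin{proof}
The first two assertions follow from (ii) and the implicit function theorem.

Fix $\theta$ with no zero entry. We use Chevalley's theorem, which states that a polynomial image of a constructible subset of complex affine space is constructible (Harris, 1992, Lecture~3). We also use that a constructible set with non-empty Euclidean interior contains a non-empty Zariski-open set. The set $\{z:(\theta,z)\in\mathcal O\}$ is constructible and open, so it suffices to exhibit one of its elements.

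Write $t=(t',t'')\in\C^q\times\C^q$. For $h\le q$ take $L_h=t'_h$, and set
\[
\Phi'(t')=\Big(\sum_{h\le q}\theta_{ah}(t'_h)^a\Big)_a\in\C^q .
\]
The Jacobian determinant $\Delta(t')=\det\big(a\theta_{ah}(t'_h)^{a-1}\big)$ is a non-zero polynomial, because distinct permutations contribute distinct monomials. It is odd in each coordinate.

For $h>q$, choose linear forms $L_h$ in $t''$ with two properties:
\begin{itemize}
\item the powers $L_h^{2q+1}$, $h>q$, are linearly independent;
\item the map $\Phi''(t'')=(\sum_{h>q}\theta_{ah}L_h(t'')^a)_a$ has a Jacobian determinant that is not identically zero.
\end{itemize}
The first is attainable because powers of linear forms span the forms of degree $2q+1$ in $q$ variables, a space of dimension $\binom{3q}{q-1}\ge k$. The second is attainable because $k-q\ge q$: take $q$ of the forms to be the coordinates and the rest to be zero. Both are Zariski-open conditions, so they can be met together.

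The set $\Phi'(\{\Delta\ne0\})$ is constructible and has non-empty interior, so it contains a non-empty Zariski-open set. The image of $\Phi''$ has non-empty interior as well. Hence, for all $t''$ in a non-empty Zariski-open set $\mathcal U$, there is $t'$ with
\[
\Phi'(t')+\Phi''(t'')=0,\qquad\Delta(t')\ne0 .
\]
Let $\mathcal Y$ be the set of all such points $(t',t'')$. They satisfy (i) and (ii). Moreover, no coordinate of $t'$ vanishes on $\mathcal Y$, and $\mathcal Y$ is preserved by changing the sign of any coordinate of $t'$.

Suppose that $\sum_h\alpha_hL_h^{2q+1}$ vanishes on $\mathcal Y$. Changing the sign of $t'_h$ shows that $\alpha_h=0$ for $h\le q$. The remaining sum vanishes on $\mathcal U$, and hence identically, so $\alpha=0$. The vectors $(L_h(t)^{2q+1})_h$, $t\in\mathcal Y$, therefore span $\C^k$, and some $k$ of them give (iii).
\end{proof}

We now prove Theorem~\ref{thm:log}. Let $\eta=\sqrt p/D$, so that $p\eta^{n_1}\to0$. Let $\bar s_l$ be the average of $s_{jl}$ over $j\in\Non$, and put $\beta^*_h=\bar s_m\kappa_{mh}$. By (\ref{eq:cum}) and Lemma~\ref{lem:cum}(a), $|\beta_h^*|\asymp D/p$. Write $y(t)=(L_h(t))_{h\in\Hub}$.

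\medskip
\emph{Step 1: the true hubs fit.} We show that, when $\xi$ is $\xi^0$ or a validation row,
\begin{equation}\label{eq:fit}
\|R(\Hub,\beta^*,\xi)\|_*=O_P(p^{-1/2}).
\end{equation}
The coefficients of $L_j^a$ and of $\xi_jv_j$ are harmonic polynomials in $x_j$. For a validation row, this holds because $\xi_j$ is a coordinate of $x_j$ on which $v_j$ does not depend. Lemma~\ref{lem:avg} gives, coefficient by coefficient,
\begin{equation}\label{eq:avg}
\hat G_a(t)=G_a(y(t))+O_P(p^{-1/2}),\qquad
\frac1p\sum_j\xi_jv_j(t)=\frac1m\,\xi_\Hub^T\nabla G_m(y(t))+O_P(p^{-1/2}).
\end{equation}
The odd cumulants vanish by symmetry. So for even $l$, (\ref{eq:mc}) expresses $G_l$ as $\bar s_lQ_l$ plus a combination, with bounded coefficients, of products of at least two of $Q_2,\dots,Q_{l-2}$. This has two consequences. By the product rule,
\[
\frac1m\,\xi_\Hub^T\nabla G_m(y)-\sum_h\beta_h^*\xi_hy_h^{m-1}
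\]
is a sum of multiples of $Q_2,\dots,Q_{2q}$. By induction on $a$, using $\bar s_a\ge K^{-a}$, each $Q_a$ is in turn a sum of multiples of $G_2,\dots,G_a$. All of the multipliers are forms with coefficients $O_P(1)$. Together with (\ref{eq:avg}), this gives
\[
R(\Hub,\beta^*,\xi)=\sum_a\hat G_ag_a+O_P(p^{-1/2}),\qquad\|g_a\|=O_P(1),
\]
which implies (\ref{eq:fit}).

\medskip
\emph{Step 2: reading off the hub values.} The array $\theta=((p/D)\kappa_{ah})$ eventually stays in a compact set of arrays with no zero entry. It suffices to prove the theorem along subsequences on which it converges, say to $\theta^*$. By Lemma~\ref{lem:alg}, for each $\delta>0$ there is a compact subset of $\{z:(\theta^*,z)\in\mathcal O\}$ that contains $(z_h)_{h\in\Hub}$ with probability at least $1-\delta$, for every $p$. Cover this set by finitely many neighborhoods on which the points of Lemma~\ref{lem:alg} vary continuously. For large $p$, we obtain points $t^1,\dots,t^k$ with $Q_a(y(t^i))=0$, such that $\|t^i\|$ and $\|E^{-1}\|$ are bounded. These points depend on the data only through the first $4q$ rows. Since $\delta$ is arbitrary, we may work on this event.

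By (\ref{eq:mc}), $G_a(y(t^i))=0$, and so $\hat G_a(t^i)=O_P(p^{-1/2})$ by (\ref{eq:avg}). Evaluating $f=(f-\sum_a\hat G_ag_a)+\sum_a\hat G_ag_a$ at $t^i$ shows that $|f(t^i)|\le O_P(1)\|f\|_*$, simultaneously for all $f$. Define the linear map
\[
\Lambda f=\mathrm{diag}(\beta^*)^{-1}E^{-1}\big(f(t^1),\dots,f(t^k)\big)^T .
\]
It satisfies
\begin{equation}\label{eq:Lam}
\|\Lambda f\|\le O_P(p/D)\,\|f\|_*,\qquad\Lambda\Big(\sum_h\beta_h^*\alpha_hv_h\Big)=\alpha\quad\text{for all }\alpha\in\C^k .
\end{equation}

\medskip
\emph{Step 3: the selected set predicts the hubs.} By (\ref{eq:fit}) with $\xi=\xi^0$ and the definition of $\hat\beta$,
\[
\Big\|\sum_h\big(\hat\beta_h(\Hub)-\beta_h^*\big)z_{h1}v_h\Big\|_*=O_P(p^{-1/2}).
\]
We apply (\ref{eq:Lam}), and use $|\beta^*_h|\le CD/p$ and $1/|z_{h1}|=O_P(1)$. This gives $\hat\beta(\Hub)=\beta^*+O_P(p^{-1/2})$. Since $\|f\|_*\le\|f\|$, the validation criterion of $\Hub$ is $O_P(1/p)$, and hence so is that of $\hat\Hub$. Subtracting (\ref{eq:fit}), we find that for each validation row $\xi$,
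\[
\Big\|\sum_{h\in\Hub}\beta_h^*\xi_hv_h-\sum_{j\in\hat\Hub}\hat\beta_j(\hat\Hub)\xi_jv_j\Big\|_*=O_P(p^{-1/2}).
\]
For a set $S$, let $M_S$ be the matrix with columns $\hat\beta_j(S)\Lambda v_j$, $j\in S$. It depends on the data only through the first $4q$ rows. By (\ref{eq:Lam}), there is a constant $\lambda$ such that, outside an event of probability at most $\delta$, the set $S=\hat\Hub$ satisfies
\begin{equation}\label{eq:pred}
\|\xi_\Hub-M_S\,\xi_S\|\le\lambda\eta\qquad\text{for all }n_1\text{ validation rows }\xi .
\end{equation}

\medskip
\emph{Step 4: no other set does so.} Fix a set $S$ of size $k$ with $\tau=|\Hub\setminus S|\ge1$, and condition on $V$ and the first $4q$ rows. The validation rows are independent draws from (\ref{eq:model}). The vector $(X_\Hub,X_{S\setminus\Hub})$ is a linear image of $(X_\Hub,\varepsilon_{S\setminus\Hub})$ under a map with bounded inverse. By (A1), its covariance matrix has smallest eigenvalue at least a constant that depends only on $k$ and $K$. The same is then true of the conditional covariance of $\xi_{\Hub\setminus S}$ given $\xi_S$.

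Given $\xi_S$, the inequality in (\ref{eq:pred}) confines $\xi_{\Hub\setminus S}\in\R^\tau$ to a ball of radius $\lambda\eta$. Hence (\ref{eq:pred}) has probability at most $(C\lambda\eta)^{\tau n_1}$. There are at most $(kp)^\tau$ such sets $S$. The probability that some $S\ne\Hub$ satisfies (\ref{eq:pred}) is therefore at most
\[
\sum_{\tau=1}^k\big\{kp\,(C\lambda\eta)^{n_1}\big\}^\tau\to0 .
\]
Since $\delta$ was arbitrary, $P(\hat\Hub=\Hub)\to1$. When $D\asymp p$ we may take $n_1=3$, which gives $n=4q+3=4\lceil\log_6k\rceil+7$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

C.~Brownlees and G.~Mesters. Detecting granular time series in large panels. \emph{Journal of Econometrics}, 220, 2021.

P.~Comon and B.~Mourrain. Decomposition of quantics in sums of powers of linear forms. \emph{Signal Processing}, 53, 1996.

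G.~Connor and R.~A. Korajczyk. Performance measurement with the arbitrage pricing theory: a new framework for analysis. \emph{Journal of Financial Economics}, 15, 1986.

J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Processing Letters}, 11, 2004.

J.~Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.

A.~Hero and B.~Rajaratnam. Hub discovery in partial correlation graphs. \emph{IEEE Transactions on Information Theory}, 58, 2012.

A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

G.~Kapetanios, M.~H. Pesaran, and S.~Reese. Detection of units with pervasive effects in large panel data models. \emph{Journal of Econometrics}, 221, 2021.

A.~McGillivray, A.~Khalili, and D.~A. Stephens. Estimating sparse networks with hubs. \emph{Journal of Multivariate Analysis}, 179, 2020.

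J.~Parker and D.~Sul. Identification of unknown common factors: leaders and followers. \emph{Journal of Business and Economic Statistics}, 34, 2016.

B.~Picinbono. On circularity. \emph{IEEE Transactions on Signal Processing}, 42, 1994.

P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics}, 5, 2011.

K.~Rohe and M.~Zeng. Vintage factor analysis with Varimax performs statistical inference. \emph{Journal of the Royal Statistical Society, Series B}, 85, 2023.

J.~\'A. S\'anchez G\'omez, W.~Mo, J.~Zhao, and Y.~Liu. Hub detection in Gaussian graphical models. arXiv:2505.23707, 2025.

A.~Sood and T.~Hastie. A statistical view of column subset selection. arXiv:2307.12892, 2023 (revised 2024).

K.~M. Tan, P.~London, K.~Mohan, S.-I. Lee, M.~Fazel, and D.~Witten. Learning graphical models with hubs. \emph{Journal of Machine Learning Research}, 15:3297--3331, 2014.

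R.~Tandon and P.~Ravikumar. Learning graphs with a few hubs. \emph{Proceedings of Machine Learning Research}, 32:602--610, 2014.

\endgroup
\end{document}
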